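# A CONVERSE TO THE PENNISI–MCCORMICK SECOND-ORDER THEORY FOR CONES AND WEAKLY COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many linear constraints, nonnegativity of the Hessian on the critical cone is necessary for local optimality, and coercivity on the same cone is sufficient. Byrd, Cocola, and Tapia showed that the sufficiency theorem does not depend on the dimension of the space. We prove a converse. Let the feasible set be a closed convex cone or a bounded closed convex set in a Hilbert space, with closed affine hull. If both conditions are valid at every Karush–Kuhn–Tucker point of every quadratic objective, then the set is finite dimensional modulo its lineality space. This remains true when the critical cone is replaced by any other cone depending on the point and the gradient. In Banach spaces the result holds, again with closed affine hull, for separable weakly compact convex sets, and for cones given by countably many inequalities when some quadratic form is coercive on their lineality space. In the Hilbert setting we also determine exactly which of these sets admit such a pair of conditions. An example shows that the assumption on the affine hull cannot be omitted.

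**Key words.** second-order optimality conditions, infinitely many constraints, critical cone, no-gap conditions, weak compactness

**AMS subject classifications.** 90C30, 90C48, 49K27, 46B20

## 1. Introduction.

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in C, \tag{1.1}$$

where $C$ is a nonempty closed convex subset of a real Banach space $X$. Such a set is described by affine inequalities $g_i(x)\ge0$, $i\in I$. We ask when the second-order theory for finite $I$ survives for infinite $I$.

Call $(x,p)\in C\times X^*$ a *KKT pair* if $p(y-x)\ge0$ for all $y\in C$. The tangent cone $T(x)$ is the closure of $\bigcup_{t>0}t(C-x)$, and the *critical cone* is $\mathcal H(x,p)=T(x)\cap\ker p$. A *quadratic form* is a function $Q(d)=b(d,d)$, with $b$ bounded, symmetric, and bilinear on $X$. It is *coercive* on a set $D$ if $Q(d)\ge\alpha\|d\|^2$ on $D$ for some $\alpha>0$.

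The sufficiency half of the following theorem goes back to Pennisi [13] and McCormick [12] in $\mathbb R^n$. Byrd, Cocola, and Tapia [3] proved it in normed spaces, also for nonlinear constraints. The necessity half is elementary for affine constraints.

**THEOREM 1.1** (finitely many constraints). *Let $I$ be finite, let $f$ be twice continuously differentiable, and let $(x,f'(x))$ be a KKT pair.*

(i) *If $x$ is a local solution of* (1.1), *then $f''(x)$ is nonnegative on $\mathcal H(x,f'(x))$.*

(ii) *If $f''(x)$ is coercive on $\mathcal H(x,f'(x))$, then $x$ is a strict local solution.*

If this theorem fails for an infinite system, one might hope to repair it by choosing the directions differently. We allow for every such choice. For a KKT pair, let $\mathcal M_C(x,p)$ be the set of quadratic forms $Q$ such that

$$p(y-x)+Q(y-x)\ge0\quad\text{for all } y\in C \text{ near } x. \tag{1.2}$$

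Thus $Q\in\mathcal M_C(x,p)$ means that $x$ is a local solution for the quadratic objective on the left of (1.2).

**DEFINITION 1.2.** *An* exact family *for $C$ assigns to each KKT pair a cone $D(x,p)\subset X$, not necessarily closed or convex, such that for every quadratic form $Q$:*

(N) *if $Q\in\mathcal M_C(x,p)$, then $Q\ge0$ on $D(x,p)$;*

(S) *if $Q$ is coercive on $D(x,p)$, then $Q\in\mathcal M_C(x,p)$.*

Theorem 1.1 shows that the critical cones form an exact family when $I$ is finite. In a Hilbert space, any characterization of quadratic growth by coercivity on cones $D(x,p)$ gives an exact family; to obtain (N), add $\varepsilon\|\cdot\|^2$ to $Q$.

Write $E=\operatorname{span}(C-C)$. Let $L=C\cap(-C)$ if $C$ is a cone, and let $L=\{0\}$ if $C$ is bounded. Our main result, Theorem 3.6, implies the following for cones and bounded sets in Hilbert space:

$$E \text{ is closed and } C \text{ has an exact family}\quad\Longrightarrow\quad \dim E/L<\infty .$$

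For instance, suppose that such a set has an interior point, or is a cone with $C-C=X$. Then the classical pair of conditions forces the gradients of the $g_i$ to span a finite-dimensional space. In Banach spaces we prove the same implication for separable weakly compact sets, and for cones with countably many constraints when some quadratic form is coercive on $L$.

## 2. Past work on infinitely many constraints.

Each half of Theorem 1.1 is known to fail for some infinite systems. Maurer and Zowe [11] take the nonnegative cone of $\ell^2$ and

$$f(x)=\langle p,x\rangle-\|x\|^2,\qquad p_k>0\ \text{ for all } k .$$

The critical cone at the origin is $\{0\}$. Yet $f$ is negative at the feasible points $2p_ke_k$, which tend to $0$. So (ii) fails. Statement (i) holds on this cone because it is *polyhedric*: the feasible critical directions are dense in each critical cone [1].

The Hilbert unit ball, viewed as an intersection of half-spaces, behaves in the opposite way. Statement (ii) holds, since it holds for each tangent half-space. Statement (i) fails for $f(x)=-\|x\|^2$. This is an instance of the envelope-like effect of Kawasaki [8].

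Existing theories respond in three ways.

- They impose the sufficient condition on a larger cone than the necessary one [11], [1].
- They restrict the Hessian, typically to Legendre forms, and use polyhedricity [2], [4], [15].
- They add a curvature term [8], [1]. The general no-gap theorem of Christof and Wachsmuth [6] combines such a term with a nondegeneracy condition that generalizes the Legendre property.

These results give hypotheses under which a modified theory works. They do not decide whether a modification is unavoidable, since the counterexamples concern particular sets. We know of no earlier theorem that excludes the unmodified theory on all generating cones of infinite dimension modulo lineality, or on all infinite-dimensional convex bodies, even in $\ell^2$ and for the usual critical cones.

Two ideas below come from Banach space geometry. The first is to take an extreme point in a dual space and move it within the annihilator of finitely many vectors. This is in the spirit of Lindenstrauss [9] and Lindenstrauss and Phelps [10], who showed that infinite-dimensional reflexive balls are not polyhedral and have uncountably many extreme points. Nonpolyhedrality alone does not answer our question, because some nonpolyhedral sets have exact families (section 4). The second is the connection between strictly positive functionals on a cone and weak compactness of its bases; compare [5].

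## 3. A converse to the Pennisi–McCormick theory.

We first establish a geometric principle for weakly compact sets, and then reduce the main theorem to it. Besides standard functional analysis, we use two classical results.

- *James's theorem* [7]: a bounded closed convex subset of a Banach space is weakly compact if every continuous linear functional attains its infimum on it.
- *Schwarz's theorem* [16, Chapter I]: a continuous function $m$ on an interval is affine if $m(t+\tau)+m(t-\tau)-2m(t)=o(\tau^2)$ at every interior point $t$.

Let $B\subset X$ be nonempty, convex, and weakly compact. Let $A$ be a positive semidefinite quadratic form that is weakly continuous on bounded sets and satisfies $A(y-z)>0$ for distinct $y,z\in B$. The basic example is

$$A(d)=\sum_{i\ge1}2^{-i}a_i(d)^2, \tag{3.1}$$

where $\|a_i\|\le1$ and the functionals $a_i$ separate the points of $B$. We consider the following property.

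(P) *If $(x,p)$ is a KKT pair of $B$ and $-A\in\mathcal M_B(x,p)$, then $-R\in\mathcal M_B(x,p)$ for every positive semidefinite quadratic form $R$.*

Informally, wherever $B$ curves at least as much as $A$, it curves infinitely much. Polytopes have this property.

Call a function on $B$ *admissible* if it has the form $q=c+\ell+sA$, with $c\in\mathbb R$, $\ell\in X^*$, and $s\ge1$. Admissible functions are weakly continuous, so they attain their maxima.

**LEMMA 3.1.** *Assume* (P), *and let $q$ be admissible with maximum value $m$. Then the set $F$ of maximizers is finite. Moreover, for every positive semidefinite form $R$ there is $\eta>0$ such that, for $y\in B$,*

$$q(y)>m-\eta\quad\Longrightarrow\quad R(y-x)\le m-q(y)\ \text{ for some } x\in F. \tag{3.2}$$

*Proof.* Fix $x\in F$, and let $-p$ be the derivative of $\ell+sA$ at $x$. Then

$$0\le m-q(y)=p(y-x)-sA(y-x),\qquad y\in B. \tag{3.3}$$

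Hence $(x,p)$ is a KKT pair, $-A\in\mathcal M_B(x,p)$, and $p(y-x)>0$ for $y\in B\setminus\{x\}$.

Let $\varphi\in X^*$. By (P), $\varphi(y-x)^2\le p(y-x)$ for $y\in B$ near $x$. Since $B$ is bounded, there is $\theta\in(0,1]$ such that this applies to $x+\theta(y-x)$ for every $y\in B$. Thus $\theta\varphi(y-x)^2\le p(y-x)$ on $B$. The vectors $(y-x)/\sqrt{p(y-x)}$ are therefore weakly bounded. The uniform boundedness principle gives a constant $c_x$ with

$$\|y-x\|^2\le c_x\,p(y-x),\qquad y\in B. \tag{3.4}$$

Now apply (P) to $sA+R$. By (3.3) and (3.4), for some $\varepsilon>0$ the inequality $R(y-x)\le m-q(y)$ holds on

$$O_x=\{y\in B: p(y-x)<\varepsilon\},$$

which is a relatively weakly open neighborhood of $x$. The choice $R=A$ shows that $x$ is weakly isolated in $F$. Since $F$ is weakly compact, it is finite.

For general $R$, the set $B\setminus\bigcup_{x\in F}O_x$ is weakly compact and contains no maximizer. So $q\le m-\eta$ on it for some $\eta>0$. ∎

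The next lemma produces two maximizers close to each other. By the *size* of $c+\ell-\delta A$ we mean $|c|+\|\ell\|+|\delta|$.

**LEMMA 3.2.** *Assume* (P). *Let $q$ be admissible with $s>1$ and $\max_Bq=0$. Suppose that $\varphi\in X^*$ vanishes at all maximizers of $q$ and that*

$$\max_B\,(q+t\varphi)>0\quad\text{for every } t>0. \tag{3.5}$$

*Then for every $\varepsilon>0$ there is $r=c'+\ell'-\delta A$, of size less than $\varepsilon$ and with $0<\delta<s-1$, such that $q+r$ has maximum value $0$ and has maximizers $y,z$ with $0<A(y-z)<\varepsilon$.*

*Proof.* Choose $w_n\in B$ with $q(w_n)+\varphi(w_n)/n>0$. Then $q(w_n)\to0$. By Lemma 3.1, some maximizer $x$ of $q$ satisfies $A(w_n-x)\le-q(w_n)$ for infinitely many $n$. Fix $0<\delta<\min\{1,s-1\}$, and set

$$q_t=q-\delta A(\cdot-x)+t\varphi,\qquad m(t)=\max_Bq_t .$$

Each $q_t$ is admissible, $m$ is continuous, and $m(t)\ge q_t(x)=0=m(0)$. For the indices $n$ just selected,

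$$m(2/n)\ge q_{2/n}(w_n)\ge2q(w_n)+2\varphi(w_n)/n>0. \tag{3.6}$$

We claim that if $q_t$ has a unique maximizer $x_t$, then

$$m(t+\tau)=m(t)+\tau\varphi(x_t)+o(\tau^2)\quad\text{as }\tau\to0. \tag{3.7}$$

Let $y$ maximize $q_{t+\tau}$. Then

$$0\le m(t+\tau)-m(t)-\tau\varphi(x_t)=\tau\varphi(y-x_t)-\big(m(t)-q_t(y)\big). \tag{3.8}$$

In particular, $m(t)-q_t(y)=O(|\tau|)$. Given $\lambda>0$, apply (3.2) with $R=\lambda\varphi^2$. For small $|\tau|$, the right side of (3.8) is at most

$$\tau\varphi(y-x_t)-\lambda\varphi(y-x_t)^2\le\frac{\tau^2}{4\lambda}.$$

Since $\lambda$ is arbitrary, (3.7) follows.

The only maximizer of $q_0$ is $x$, so $m'(0)=\varphi(x)=0$. Suppose that $q_t$ had a unique maximizer for every $t$ in some interval $(0,t_0)$. By (3.7) and Schwarz's theorem, $m$ would be affine on $[0,t_0]$, and hence zero there. This contradicts (3.6).

Thus there are arbitrarily small $t>0$ for which $q_t$ has distinct maximizers $y,z$. Every maximizer $w$ of $q_t$ satisfies $\delta A(w-x)\le t\varphi(w)$, because $q\le0\le q_t(w)$. Consequently

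$$0<A(y-z)\le\frac{4t}{\delta}\max_B|\varphi| .$$

Take $r=-\delta A(\cdot-x)+t\varphi-m(t)$, choosing first $\delta$ and then $t$ small enough. ∎

In infinite dimensions this splitting can be repeated indefinitely, which conflicts with the finiteness in Lemma 3.1.

**THEOREM 3.3** (finiteness principle). *Assume* (P). *Let $S$ be a bounded linear operator from $X$ into a Banach space. If $Z=S(\operatorname{span}(B-B))$ is closed, then $Z$ is finite dimensional.*

*Proof.* Suppose that $\dim Z=\infty$.

(I) The set $S(B-B)$ is convex, symmetric, and weakly compact, and its multiples cover $Z$. By Baire's theorem it is a neighborhood of $0$ in $Z$.

Replace $X$, $B$, $A$, and $S$ by $X\times X$, $B\times B$, $A(d)+A(d')$, and $(d,d')\mapsto Sd-Sd'$. Property (P) is preserved. Its hypothesis passes to each factor when the other variable is held fixed, and its conclusion passes back to the product because

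$$R(d,d')\le2R(d,0)+2R(0,d').$$

We may therefore assume that $S(B)$ is contained in $Z$ and is a neighborhood of $0$ there. For $u\in Z^*$, write $uS$ for the function $y\mapsto u(Sy)$ on $B$. By the Hahn–Banach theorem it is the restriction of an element of $X^*$.

(II) Put $q_0=2A-\max_B2A$ and $u_0=0$. We shall construct

$$q_k=q_0+u_kS+r_1+\dots+r_k,\qquad u_k\in Z^*,$$

with $\max_Bq_k=0$, where $r_j=c_j+\ell_j-\delta_jA$ has size less than $2^{-j}$. The coefficient of $A$ in $q_k$ then exceeds $1$. We shall also construct $y_j,z_j\in B$ such that $\alpha_j=A(y_j-z_j)$ satisfies

$$0<\alpha_j<2^{-j},\qquad q_k(y_j)>-\alpha_j,\qquad q_k(z_j)>-\alpha_j\qquad(1\le j\le k). \tag{3.9}$$

(III) Suppose that the construction has reached stage $k$. Consider

$$W=\{u\in Z^*:\ q_k+uS\le0\text{ on }B,\ \ u(Sy_j)=u(Sz_j)=0\text{ for }j\le k\}.$$

This set contains $0$, and it is convex and weak\* closed. It is bounded because $S(B)$ is a neighborhood of $0$. By the Banach–Alaoglu and Krein–Milman theorems it has an extreme point $u$.

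Let $q=q_k+uS$. By Lemma 3.1, the set $F$ of maximizers of $q$ is finite. Since $\dim Z=\infty$, there is a nonzero $v\in Z^*$ that vanishes on $S(F)$ and at all $Sy_j$ and $Sz_j$ with $j\le k$.

As $u$ is extreme, after possibly changing the sign of $v$ we have $u+tv\notin W$ for all $t>0$. This is (3.5) with $\varphi=vS$. Letting $t\to0$ also shows that $\max_Bq=0$.

(IV) Apply Lemma 3.2 to $q$ with $\varepsilon<2^{-k-1}$. It provides $r_{k+1}$, $y_{k+1}$, and $z_{k+1}$. Set $u_{k+1}=u_k+u$, so that $q_{k+1}=q+r_{k+1}$.

The function $q$ agrees with $q_k$ at the earlier points $y_j,z_j$. Hence the finitely many strict inequalities in (3.9) persist if $\varepsilon$ is small enough. The new ones hold because $q_{k+1}$ vanishes at $y_{k+1}$ and $z_{k+1}$. This completes the construction.

(V) The functions $u_kS=q_k-q_0-\sum_{j\le k}r_j$ are uniformly bounded above on $B$. Therefore $(u_k)$ is bounded in $Z^*$ and has a weak\* cluster point $u_\infty$. The function

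$$q_\infty=q_0+u_\infty S+\sum_{j\ge1}r_j$$

is admissible. For each $y\in B$, the number $q_\infty(y)$ is a cluster point of $(q_k(y))$. Thus

$$q_\infty\le0\text{ on }B,\qquad q_\infty(y_j)\ge-\alpha_j,\qquad q_\infty(z_j)\ge-\alpha_j\quad\text{for all } j.$$

In particular, $\max_Bq_\infty=0$.

(VI) Apply Lemma 3.1 to $q_\infty$ with $R=9A$. For large $j$ there are maximizers $x_j,x_j'$ of $q_\infty$ with

$$A(y_j-x_j)\le\alpha_j/9,\qquad A(z_j-x_j')\le\alpha_j/9 .$$

The triangle inequality for the seminorm $\sqrt A$ gives

$$\tfrac13\sqrt{\alpha_j}\le\sqrt{A(x_j-x_j')}\le\tfrac53\sqrt{\alpha_j}.$$

So $A$ takes arbitrarily small positive values on differences of maximizers. This is impossible, because $q_\infty$ has only finitely many maximizers. ∎

Two further lemmas connect exact families with property (P).

**LEMMA 3.4.** *Let $\Pi$ be a bounded linear projection on $X$ with $\Pi(C)\subset C$, and let some quadratic form $R$ be coercive on $\ker\Pi$. If $C$ has an exact family, then $C_1=\Pi(C)$ has an exact family in the space $\Pi(X)$.*

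*Proof.* The set $C_1=C\cap\Pi(X)$ is closed and convex. If $(x,p)$ is a KKT pair of $C_1$, then $(x,p\circ\Pi)$ is one of $C$. Put $D_1(x,p)=\Pi\big(D(x,p\circ\Pi)\big)$.

If $Q\in\mathcal M_{C_1}(x,p)$, then $Q\circ\Pi\in\mathcal M_C(x,p\circ\Pi)$, so $Q\ge0$ on $D_1(x,p)$.

If $Q$ is coercive on $D_1(x,p)$, then $Q(\Pi d)+R(d-\Pi d)$ is coercive on $D(x,p\circ\Pi)$. This form therefore belongs to $\mathcal M_C(x,p\circ\Pi)$. Restriction to $C_1$ gives $Q\in\mathcal M_{C_1}(x,p)$. ∎

**LEMMA 3.5.** *Let $K=\{y:a_i(y)\ge0\text{ for all }i\}$, where $a_i\in X^*$, and suppose that $0\in C\subset K$. If $C$ has an exact family and $p\in X^*$ is positive on $K\setminus\{0\}$, then every quadratic form belongs to $\mathcal M_C(0,p)$.*

*Proof.* The products $a_ia_j$ and the form $-p^2$ belong to $\mathcal M_C(0,p)$. Let $d\in D(0,p)$. By (N), $a_i(d)a_j(d)\ge0$ for all $i,j$, so $d\in K\cup(-K)$. Also $p(d)=0$, and hence $d=0$. Every form is thus coercive on $D(0,p)$, and (S) applies. ∎

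We can now prove the main result. Recall that $E=\operatorname{span}(C-C)$ and that $L$ is the lineality space.

**THEOREM 3.6.** *Let $C$ be a nonempty closed convex subset of a Banach space $X$, and assume one of the following:*

(a) *$C$ is separable and weakly compact;*

(b) *$C=\{y:a_i(y)\ge0,\ i=1,2,\dots\}$ with $a_i\in X^*$, and some quadratic form on $X$ is coercive on $L$;*

(c) *$X$ is a Hilbert space, and $C$ is a cone or is bounded.*

*Suppose that $C$ has an exact family. If $S$ is a bounded linear operator from $X$ into a Banach space such that $S(L)=\{0\}$ and $S(E)$ is closed, then $\dim S(E)<\infty$. In particular, if $E$ is closed, then $\dim E/L<\infty$.*

*Proof.* The last assertion follows by taking $S$ to be the quotient map $X\to X/L$. Step (I) treats case (a), steps (II)–(V) treat case (b), and step (VI) treats case (c).

(I) Choose functionals $a_i$ of norm at most $1$ that separate the points of the separable space $\overline E$. Define $A$ by (3.1). Suppose that $-A\in\mathcal M_C(x,p)$, and let $d\in D(x,p)$.

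If $\varphi\in X^*$ vanishes on $E$, then $-\varphi^2\in\mathcal M_C(x,p)$, so $\varphi(d)=0$ by (N). Hence $d\in\overline E$. Again by (N), $A(d)=0$, so $d=0$. Now (S) gives property (P) for $B=C$, and Theorem 3.3 applies.

(II) In case (b), let $b$ be the bilinear form associated with a quadratic form that is coercive on $L$. It makes $L$ a Hilbert space with an equivalent norm. The equations $b(Py,h)=b(y,h)$, $h\in L$, therefore define a bounded projection $P$ of $X$ onto $L$.

Let $\Pi y=y-Py$. Then $\ker\Pi=L$, $\Pi(C)\subset C$, and $S\Pi=S$. By Lemma 3.4 we may pass to $\Pi(C)$ and assume that $L=\{0\}$. The $a_i$ then separate the points of $X$. We may also assume that $C\ne\{0\}$ and $\|a_i\|\le1$. Define $A$ by (3.1), and put

$$e=\sum_{i\ge1}2^{-i}a_i,\qquad B=\{y\in C:e(y)=1\}.$$

The functional $e$ is positive on $C\setminus\{0\}$.

(III) We show that $B$ is weakly compact. Let $p\in X^*$ be positive on $C\setminus\{0\}$, and let $\varphi\in X^*$. By Lemma 3.5, $-\varphi^2\in\mathcal M_C(0,p)$. By scaling, there is $\rho>0$ with $\rho\varphi(y)^2\le p(y)$ for all unit vectors $y\in C$. Applying the uniform boundedness principle to the vectors $y/\sqrt{p(y)}$, we obtain $\kappa>0$ with

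$$p(y)\ge\kappa\|y\|,\qquad y\in C. \tag{3.10}$$

The choice $p=e$ shows that $B$ is bounded.

Suppose that some $\psi\in X^*$ does not attain its infimum $\beta$ on $B$. Then $p=\psi-\beta e$ is positive on $C\setminus\{0\}$ and has infimum $0$ on $B$. This contradicts (3.10), since $\|y\|\ge1$ on $B$. James's theorem now shows that $B$ is weakly compact.

(IV) We show that $B$ has property (P). Let $(x,p)$ be a KKT pair of $B$ with $-A\in\mathcal M_B(x,p)$. Put $\pi(d)=d-e(d)x$ and $\tilde p=p\circ\pi$. For $y=tw$ with $t\ge0$ and $w\in B$, we have $\pi(y-x)=t(w-x)$. Thus $(x,\tilde p)$ is a KKT pair of $C$, and

$$\tilde p(y-x)-\tfrac12A(\pi(y-x))=t\Big[p(w-x)-\tfrac t2A(w-x)\Big].$$

As $y\to x$ we have $t\to1$ and $w\to x$, so the right side is eventually nonnegative. By (N), $A\circ\pi$ vanishes on $D(x,\tilde p)$. Hence $D(x,\tilde p)\subset\mathbb Rx$.

For any quadratic form $R$, the form $e^2-R\circ\pi$ is coercive on $\mathbb Rx$. By (S) it belongs to $\mathcal M_C(x,\tilde p)$. Restriction to $B$ gives $-R\in\mathcal M_B(x,p)$.

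(V) Fix $w_0\in B$. Then $E=\operatorname{span}(B-B)+\mathbb Rw_0$. Let $S'$ be $S$ followed by the quotient map modulo $\mathbb RSw_0$. The space

$$S'(\operatorname{span}(B-B))=S(E)/\mathbb RSw_0$$

is closed. It is finite dimensional by Theorem 3.3, and so is $S(E)$.

(VI) In case (c), suppose that $Z=S(E)$ is infinite dimensional. Let $V$ be the orthogonal complement of $\ker S$ in $S^{-1}(Z)$, and let $P_V$ be the orthogonal projection onto $V$. The operator $S$ maps $V$ bijectively onto $Z$, and $SP_V=S$ on $E$. Hence $P_V(E)=V$. Also $V\perp L$. Choose a closed, separable, infinite-dimensional subspace $V_1\subset V$.

Let $\operatorname{proj}_C$ be the nearest-point map onto $C$, which is continuous. Starting from $V_1$, adjoin images under $\operatorname{proj}_C$ and take closed spans, countably many times. This gives a closed separable subspace $X_1\supset V_1$ with $\operatorname{proj}_C(X_1)\subset X_1$.

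Let $\Pi$ be the orthogonal projection onto $X_1$. For $y\in C$, put $z=\Pi y$ and $w=\operatorname{proj}_C(z)\in X_1$. Then

$$0\ge\langle z-w,y-w\rangle=\|z-w\|^2,$$

so $z\in C$. By Lemma 3.4, $C_1=\Pi(C)$ has an exact family in $X_1$.

If $C_1$ is bounded, it satisfies (a). If it is a cone, it satisfies (b), since a closed convex cone in a separable space is a countable intersection of closed half-spaces through $0$. The operator $P_{V_1}$ vanishes on the lineality space of $C_1$ and maps $\operatorname{span}(C_1-C_1)=\Pi(E)$ onto $V_1$. This contradicts the cases already proved. ∎

The coercivity assumption in (b) is automatic when $\dim L<\infty$. It excludes only a vacuous situation: every critical cone contains $L$, so without this assumption no objective can satisfy the Pennisi–McCormick condition.

Theorem 3.6 shows that the examples of section 2 represent an unavoidable alternative. On every set satisfying (a), (b), or (c), with $E$ closed and $\dim E/L=\infty$, some quadratic objective violates one of the two assertions of Theorem 1.1. If the set is polyhedric, assertion (i) holds, so the set carries a counterexample of Maurer–Zowe type.

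## 4. Consequences and limits of the converse.

We first complete the classification in Hilbert space. For a KKT pair $(x,p)$, define

$$\sigma(d)=\inf\Big\{\liminf_k\frac{p(d_k)}{t_k}:\ t_k\downarrow0,\ d_k\to d,\ x+t_kd_k\in C\Big\}\in[0,\infty].$$

Up to a factor of $2$, this is the second subderivative of the indicator function of $C$ [14], [6]. It is positively homogeneous of degree two, and (1.2) gives

$$\sigma(d)+Q(d)\ge0\quad\text{for all } d\in X,\ Q\in\mathcal M_C(x,p). \tag{4.1}$$

**THEOREM 4.1.** *Let $C$ be a closed convex cone or a nonempty bounded closed convex set in a Hilbert space, and let $E$ be closed. Then $C$ has an exact family if and only if*

(i) *$\dim E/L<\infty$, and*

(ii) *$\min\{\sigma(d),\sigma(-d)\}\in\{0,\infty\}$ for every KKT pair and every $d$.*

*In that case the cones $D(x,p)=\{d:\sigma(d)=0\}$ form an exact family.*

*Proof.* Suppose that an exact family exists. Theorem 3.6 gives (i). For (ii), let $\|d\|=1$ and $0<c<\min\{\sigma(d),\sigma(-d)\}$. Put

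$$Q_n(h)=n\big(\|h\|^2-\langle d,h\rangle^2\big)-c\|h\|^2 .$$

If no $Q_n$ belonged to $\mathcal M_C(x,p)$, there would be unit vectors $h_n$ and numbers $t_n\downarrow0$ with $x+t_nh_n\in C$ and

$$p(h_n)/t_n+n\big(1-\langle d,h_n\rangle^2\big)<c .$$

A subsequence of $(h_n)$ would converge to $d$ or to $-d$, contrary to the choice of $c$.

So some $Q_n$ belongs to $\mathcal M_C(x,p)$, and it is nonnegative on $D(x,p)$. By (S), $\lambda Q_n+\|\cdot\|^2\in\mathcal M_C(x,p)$ for every $\lambda>0$. Then (4.1) gives $\sigma(\pm d)\ge\lambda c-1$ for every $\lambda>0$. This proves (ii).

Conversely, assume (i) and (ii), and let $D=\{\sigma=0\}$. Condition (N) follows from (4.1). Since $C+L=C$ and $p$ vanishes on $L$, we have $D+L=D$.

Suppose that $Q$ is coercive on $D$ with constant $\alpha$, but $Q\notin\mathcal M_C(x,p)$. Then there are unit vectors $h_k$ and numbers $t_k\downarrow0$ with $x+t_kh_k\in C$ and

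$$0\le p(h_k)/t_k<-Q(h_k). \tag{4.2}$$

Write $h_k=l_k+w_k$, with $l_k\in L$ and $w_k\in E\cap L^\perp$. By (i) we may assume that $w_k\to w$. Then $\sigma(w)<\infty$ by (4.2), so $w\in D\cup(-D)$ by (ii). Hence $Q(l_k+w)\ge\alpha\|l_k+w\|^2$. It follows that $\liminf_kQ(h_k)\ge\alpha$, which contradicts (4.2). ∎

Condition (ii) does not force polyhedrality. It holds for the convex hull of the origin and the points $(\pm k^{-1},k^{-4})$, $k\ge1$, in $\mathbb R^2$. This set is locally polygonal away from the origin, and at the origin $\sigma$ vanishes on each critical cone and is infinite elsewhere. Thus our finiteness concerns the number of linearly independent constraints, not the number of inequalities.

The obstruction persists for nonlinear constraints, even when their derivative is surjective.

**COROLLARY 4.2.** *Let $X$ and $Y$ be Hilbert spaces. Let $K\subset Y$ be a closed convex cone such that $K-K$ is closed and is infinite dimensional modulo $K\cap(-K)$. Let $G:X\to Y$ be twice continuously differentiable, with $G(w_0)=0$ and $G'(w_0)$ surjective, and consider the constraint $G(w)\in K$.*

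*Every neighborhood of $w_0$ contains a feasible point $w$ with a multiplier $\mu\in Y^*$, satisfying $\mu\ge0$ on $K$ and $\mu(G(w))=0$, for which no cone $D\subset X$ has the following property. For all $f$ of class $C^2$ near $w$ such that $\ell=f-\mu\circ G$ is stationary at $w$, nonnegativity of $\ell''(w)$ on $D$ is necessary, and coercivity on $D$ is sufficient, for local optimality of $w$.*

*Proof.* Let $X_0=\ker G'(w_0)$. The map $\Theta(w)=(G(w),P_{X_0}(w-w_0))$ is a local $C^2$ diffeomorphism. It carries the feasible set near $w_0$ onto the part of the cone $C=K\times X_0$ near $0$.

By Theorem 3.6, $C$ has a KKT pair $(x,p)$ at which no cone satisfies both (N) and (S). Since $\mathcal M_C(tx,tp)=\mathcal M_C(x,p)$ for $t>0$, we may take $x$ arbitrarily close to $0$. Write $p=(\mu,0)$ and $w=\Theta^{-1}(x)$.

For the objective $f=p(\Theta(\cdot)-x)+Q(\Theta(\cdot)-x)$, the function $\ell$ is stationary at $w$, and $\ell''(w)(d,d)=2Q(\Theta'(w)d)$. If $D$ had the stated property, then $\Theta'(w)D$ would satisfy (N) and (S) at $(x,p)$. ∎

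Auxiliary variables do not help either. Let $C'$ be a closed convex cone or a bounded closed convex set, with $E'$ closed and $\dim E'/L'=\infty$. Then $C'$ is not a continuous linear image of any set that satisfies (a), (b), or (c) and has an exact family. To see this, follow the linear map by the quotient modulo $L'$ and apply Theorem 3.6.

For general convex sets with interior there is a local conclusion, provided that affine equality constraints may be added.

**COROLLARY 4.3.** *Let $C$ be a closed convex set with nonempty interior in a Hilbert space. Suppose that the normal cone at some point spans an infinite-dimensional space. Then there is a closed affine subspace that meets the interior of $C$ and whose intersection with $C$ has no exact family.*

*Proof.* Let the point be $0$, and put $L_0=T(0)\cap(-T(0))$. The space $L_0^\perp$ is the closed span of the normal cone, so it is infinite dimensional. Take an interior point $y_0$ of $C$. A nonzero normal does not vanish at $y_0$, so $y_0\notin L_0$.

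Choose a closed, separable, infinite-dimensional subspace $V\subset L_0^\perp\cap y_0^\perp$, and put $X_1=V+\mathbb Ry_0$. Then $X_1\cap L_0=\{0\}$. The cone $K=T(0)\cap X_1$ is therefore pointed. As in step (II) of Theorem 3.6, it has a strictly positive functional $e$.

If $C_1=C\cap X_1$ has no exact family, we are done. Otherwise, Lemmas 3.4 and 3.5 give $\rho>0$ such that $e(y)\ge\|y\|^2$ for $y\in C_1$ with $\|y\|\le\rho$. By convexity, $e(y)\ge\rho\|y\|$ for all other $y\in C_1$. Hence the section $\{y\in C_1:e(y)=e(y_0)\}$ is bounded. Its affine hull is a closed hyperplane of $X_1$, so by Theorem 3.6 it has no exact family. ∎

The closedness assumption in Theorem 3.6 cannot be omitted. Consider the closed pointed cone

$$C=\Big\{(t,\xi)\in\mathbb R\times\ell^2:\ \sum_k|\xi_k|\le t\Big\},$$

for which $E=\mathbb R\times\ell^1$ is infinite dimensional and not closed. We claim that its critical cones form an exact family.

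For $p=0$, conditions (N) and (S) are immediate. Let $(x,p)$ be a KKT pair with $p\ne0$. Every point of $C$ is a summable nonnegative combination of the generators $(1,0)$ and $(1,\pm e_k)$. Since $p(1,\pm e_k)\to p(1,0)>0$, the nonzero values of $p$ on the generators are bounded away from zero. With $F=C\cap\ker p$, it follows that $\operatorname{dist}(y,F)\le c\,p(y)$ on $C$ for some constant $c$.

Let $H$ be the closed cone generated by $F-x$. Since $x\in F$, scaling and continuity give

$$\operatorname{dist}(d,H)\le c\,p(d),\qquad d\in T(x).$$

Thus $\mathcal H(x,p)=H$, which yields (N). If $Q\ge0$ on $H$, comparison of $d=y-x$ with its nearest point in $H$ gives $Q(d)\ge-c'\|d\|\,p(d)$ for all $y\in C$ and some constant $c'$. This yields (S).

Finally, some restriction such as "cone or bounded" is also needed. The set $\{x\in\ell^2:|x_k|\le1\text{ for all }k\}$ has interior and contains no line. Near each of its points only finitely many constraints can be active, so Theorem 1.1 gives it an exact family. For unbounded sets that are not cones, Corollary 4.3 proves finite dimensionality of the normal cones only when all sections through the interior have exact families. We do not know whether an exact family on the set itself is enough.
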